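# NON-IDENTIFICATION NEEDS ONLY TWO VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact add-one and delete-one effects do not determine which $B$ of $n$ facts are worth keeping. Anonymous (2027) prove this for $2\le B\le n-2$ by perturbing an additive value function, with the perturbation kept small enough to preserve monotonicity. We prove the full theorem with no additive baseline and no perturbation parameter. A set is worth one if it contains a hidden $B$-set or exceeds the budget, and zero otherwise. Monotonicity is then immediate, and regret is the indicator of a wrong guess. The witness is a classical Boolean slice function. It also yields the exact minimax regret, $1-1/\binom nB$, for values in $[0,1]$.

## 1 INTRODUCTION

A memory selector keeps a few facts from a larger pool. It may know what each fact contributes alone and what is lost when that fact is removed from the pool. The main theorem of *The Unit of Memory Supervision Is the Set* (Anonymous, 2027, Theorem 1) says that this knowledge can leave the selector no better off than a random guess, even when extra facts never hurt.

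Their proof, the simplest we know in the literature, hides a $B$-set $T$ in the function $|S|+\delta\,\mathbf 1[S=T]$. The baseline $|S|$ is there to absorb the bump at $T$, and monotonicity is checked by comparing the two. That argument is already short. We keep its idea of hiding a uniformly random set and remove the baseline, the parameter and the comparison.

**A Boolean witness proves the whole theorem.** Our value function is the "or" of two conditions, each preserved by adding facts. One identity gives the shared observation, the unique optimum and the regret. The success bound and the regret bound become the same inequality (Section 3).

**The simpler witness is also extremal.** Among value functions with range in $[0,1]$, it forces the largest possible regret. Every equally hard witness family agrees with it on all sets that a selector can observe or return (Section 4).

## 2 PROBLEM AND DEFINITIONS

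We use the setting of Anonymous (2027). Let $F=\{f_1,\dots,f_n\}$ be the candidate facts, let $B$ be the budget, and put $N=\binom nB$. A *value function* is a map $V:2^F\to\mathbb R$. It is *monotone* if $S\subseteq S'$ implies $V(S)\le V(S')$. A set $S$ is *within budget* if $|S|\le B$, and its *set regret* is

$$G_B(S)=\max_{|S'|=B}V(S')-V(S). \tag{1}$$

A budget-$B$ optimum maximizes $V$ either over $|S|=B$ or over $|S|\le B$. Theorem 1 holds under both conventions.

## 3 ONE HIDDEN SET DEFEATS EVERY ANCHORED SELECTOR

**Definition 1 (Anchored observation).** The *anchors* are $\varnothing$, $F$, the singletons $\{f_i\}$ and their complements. The *anchored observation* $\mathcal A(V)$ lists the values of $V$ on the anchors. It determines the add-one effects $a_i=V(\{f_i\})-V(\varnothing)$ and the delete-one effects $d_i=V(F)-V(F\setminus\{f_i\})$.

**Definition 2 (Selector).** An *$\mathcal A$-measurable selector* returns a set $\widehat S$ within budget, computed from $\mathcal A(V)$. A randomized selector may also use a random seed independent of $V$.

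**Example 1 (Six worlds, one observation).** Take $n=4$ and $B=2$. Give value one to $F$, to every triple and to one secret pair. Give value zero to every other set. The anchors look the same for all six choices of the pair, and a wrong guess loses the entire value.

**Theorem 1 (Combinatorial non-identification; Anonymous, 2027, in Boolean form).** *Let $2\le B\le n-2$. There are $N$ monotone functions $V_T:2^F\to\{0,1\}$, one for each $B$-set $T$, such that all have the same anchored observation and $T$ is the unique budget-$B$ optimum of $V_T$. A deterministic $\mathcal A$-measurable selector is optimal for at most one of them. For uniform $T$, a randomized $\mathcal A$-measurable selector is optimal with probability at most $1/N$, and*

$$\mathbb E\,G_B\ \ge\ 1-\frac1N\ \ge\ \delta\Big(1-\frac1N\Big)\qquad\text{for every }0<\delta<1.$$

*Proof.* Define

$$V_T(S)=\mathbf 1\big[\,|S|>B\ \text{ or }\ S\supseteq T\,\big].$$

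Adding facts preserves each condition, so $V_T$ is monotone. The only superset of $T$ within budget is $T$ itself, so

$$V_T(S)=\mathbf 1[\,|S|>B\,]+\mathbf 1[S=T]. \tag{2}$$

On anchors the second term vanishes, since $B\notin\{0,1,n-1,n\}$. Hence $\mathcal A(V_T)$ does not depend on $T$. Within budget the first term vanishes. Hence $T$ is the unique optimum and $G_B(S)=\mathbf 1[S\ne T]$.

A deterministic selector therefore returns one fixed set, which equals at most one $T$. A randomized selector returns a set independent of the uniform $T$, so

$$1-\mathbb E\,G_B=\Pr(\widehat S=T)\le 1/N.\qquad\square$$

This establishes every clause of the original theorem, with one family serving all $\delta$. For a family whose optimality gap is exactly $\delta$, take $\delta V_T$; any $\delta>0$ is allowed.

**Interpretation.** Table 1 shows what has been removed. The original argument uses three one-step increments, $1$, $1+\delta$ and $1-\delta$, and restricts $\delta$ to control the last (Anonymous, 2027, Appendix Z.6). Fixing $\delta=1$ there would remove the parameter but keep the baseline and the increment check. Here every set above the budget already has the top value, so the hidden set cannot overtake a superset.

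Table 1: **The two witnesses.** The last row is the least expected regret of an $\mathcal A$-measurable selector under the uniform prior, after rescaling the values to $[0,1]$.

| | Anonymous (2027) | This paper |
|---|---|---|
| Distinct values taken | $n+2$ | $2$ |
| Auxiliary parameter | $\delta$ | none |
| Monotonicity | three increments and a bound on $\delta$ | "or" of monotone conditions |
| Regret of a wrong set of size $s\le B$ | $B-s+\delta$ | $1$ |
| Normalized regret | $\frac{\delta}{n}(1-1/N)$ | $1-1/N$ |

**Remark (the range of budgets).** The hypothesis on $B$ is used once, to ensure that no anchor has size $B$. It is necessary: if $B\in\{0,1,n-1,n\}$, every $B$-set is an anchor and a best one can be read off.

## 4 THE BOOLEAN WITNESS IS EXTREMAL

The proof of Theorem 1 is complete, and this section only measures how far its witness could be improved. Regret scales with $V$, so we fix the range to be $[0,1]$, as for answer F1.

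**Proposition 1 (Sharpness and rigidity).** *Let $2\le B\le n-2$.*

1. *Over monotone $V:2^F\to[0,1]$, the least worst-case expected regret of a randomized $\mathcal A$-measurable selector is exactly $1-1/N$.*
2. *Let $W_T:2^F\to[0,1]$, indexed by the $B$-sets, be monotone functions with a common anchored observation, where $T$ is the unique optimum of $W_T$. Suppose that they are Boolean, or that every $\mathcal A$-measurable selector has expected regret at least $1-1/N$ on them for uniform $T$. Then $W_T=V_T$ on every anchor and every set within budget.*

*Proof.* (1) By Theorem 1, every selector has expected regret at least $1-1/N$ on some $V_T$. Conversely, a uniformly random $B$-set is optimal with probability at least $1/N$ and otherwise loses at most one.

(2) We first show that $W_T(T)=1$ and $W_T(S)=0$ for every other $B$-set $S$. In the Boolean case this follows from $W_T(T)>W_T(S)$. In the other case, apply the hypothesis to the selector that returns a uniform $B$-set:

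$$\frac1{N^2}\sum_{T}\ \sum_{|S|=B,\ S\ne T}\big(W_T(T)-W_T(S)\big)\ \ge\ 1-\frac1N .$$

There are $N(N-1)$ terms, each at most one, so all equal one.

A set with fewer than $B$ facts lies in at least two $B$-sets, hence in one other than $T$. By monotonicity its value under $W_T$ is zero. Each remaining anchor, $F$ or $F\setminus\{f_i\}$, contains some $B$-set $T'$ and so has value one under $W_{T'}$. Since the observation is common, it has value one under every $W_T$. $\square$

The Boolean witness has tied singleton signals and is not strictly monotone. Theorem 1 requires neither distinct signals nor strictness. Appendix A supplies both, recovering the refinements that accompany the original theorem.

## 5 RELATED WORK

The theorem, the anchored model and the reduction to guessing a hidden set are taken from Anonymous (2027). Their Theorem 7 also uses two-valued monotone functions, on four facts, for the separate question of minimal sufficient sets. Subrahmanyam & Choudhary (2026) use a Boolean "or" to make all delete-one effects vanish. Related impossibility results concern feature attribution (Bilodeau et al., 2024), data valuation (Wang et al., 2024) and memory values inferred from retrieval logs (Behnam, 2026).

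The type of function we use is classical. Boolean functions that are zero below one level and one above it are the *slice functions* of Berkowitz (1982); see Wegener (1985). Our $V_T$ is the slice function with a single one on level $B$. As we recall their constructions, Nisan & Segal (2006) use middle-level slices as auction valuations, and Blumrosen & Nisan (2005) hide a single bundle to prove value-query lower bounds. Our contribution is to observe that this witness simplifies the non-identification proof and makes its regret bound sharp. None of our proofs invokes a result from these works.

## 6 CONCLUSION

Non-identification follows from the two terms of Eq. 2. The selector observes only the first, which says nothing about $T$. It is rewarded only through the second, which requires naming $T$ exactly.

## AI USE STATEMENT

This paper was written by an AI model. The proofs are given in full and have not been machine-checked.

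## REFERENCES

Anonymous. The unit of memory supervision is the set. Under review at *ICLR*, 2027.

Arman Behnam. Top-$k$ retrieval leaves memory value undetermined. *arXiv:2611.03289*, 2026.

S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

Blair Bilodeau, Natasha Jaques, Pang Wei Koh, and Been Kim. Impossibility theorems for feature attribution. *Proceedings of the National Academy of Sciences*, 2024. arXiv:2212.11870.

Liad Blumrosen and Noam Nisan. On the computational power of iterative auctions I: Demand queries. Working paper, 2005.

Noam Nisan and Ilya Segal. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory*, 129:192–224, 2006.

BHVSP Subrahmanyam and Neeraj Choudhary. Beyond marginal influence: Interaction-aware memory selection for LLM agents. *arXiv:2610.23266*, 2026.

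Jiachen T. Wang, Tianji Yang, James Zou, Yongchan Kwon, and Ruoxi Jia. Rethinking data Shapley for data selection tasks: Misleads and merits. In *International Conference on Machine Learning*, 2024.

Ingo Wegener. On the complexity of slice functions. *Theoretical Computer Science*, 38:55–68, 1985.

## A DISTINCT SIGNALS AND ROBUSTNESS FOLLOW FROM ONE TILT

Anonymous (2027) also show that non-identification can occur with distinct singleton signals (their Example 1) and survives small changes to unobserved values (their Corollary 1). A small additive term gives our witness both properties for every $2\le B\le n-2$.

**Corollary 1 (Distinct signals and a margin).** *Choose distinct positive weights $w_1,\dots,w_n$ with sum $w<1$, and choose $\varepsilon>0$ with $2\varepsilon<\min(w_1,\dots,w_n,1-w)$. For each $B$-set $T$, let*

$$W_T(S)=V_T(S)+\sum_{f_i\in S}w_i+e_T(S),$$

*where $e_T$ is any function that vanishes on the anchors and satisfies $|e_T|<\varepsilon$. The $W_T$ are strictly monotone and share an anchored observation, with $a_i=d_i=w_i$. Each has unique optimum $T$. The success bounds of Theorem 1 hold, and for uniform $T$,*

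$$\mathbb E\,G_B\ge(1-w-2\varepsilon)(1-1/N).$$

*Proof.* By Eq. 2, each anchor $S$ has value $\mathbf 1[\,|S|>B\,]+\sum_{f_i\in S}w_i$. This is independent of $T$ and gives $a_i=d_i=w_i$. Since $V_T$ is monotone, adding a new fact $f_i$ raises $W_T$ by at least $w_i-2\varepsilon>0$. For $S\ne T$ within budget, Eq. 2 gives $W_T(T)-W_T(S)\ge1-w-2\varepsilon>0$. The selector's output is again independent of $T$, so it misses $T$ with probability at least $1-1/N$, and each miss costs at least this margin. $\square$
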